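# Latency and Throughput of On-Path Caching in Information-Centric Networks without the Independence Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard information-centric design, every node on a download path keeps a copy of the content. Scaling laws for this design have been derived by treating the caches as independent. We analyze the coupled system itself: a grid of $n$ LRU or FIFO caches of size $K=\Omega(\log^3 n)$, with one server and Poisson requests. Suppose that there are $m$ equally popular contents, that $n$ and $m/K$ exceed a constant, and that a fair coin breaks ties between shortest paths at each hop. Then the latency is $\Theta(\min\{\sqrt n,(m/K)^2\})$ and the throughput per node is $\Theta(\max\{1/n,(K/m)^2/\sqrt n\})$. Independence predicts $\min\{\sqrt n,m/K\}$ and $\max\{1/n,(K/m)^2\}$. For this forwarding rule we determine the latency within a constant factor for every Zipf law, and within $O(\log^3 n)$ for every popularity distribution. For equally popular contents we also show that a single forwarding tree, in any topology, has hit ratio $O(K\log n/m)$. A separate random shortest-path tree for each content restores expected latency $O(m/K)$ on the grid.

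## I. Introduction

An information-centric network (ICN) lets any node answer a request from its cache. In the usual design [2], a request moves toward the server until it finds a copy. The content then returns along the same path and is stored by every node on it, and each node makes room by a rule such as Least-Recently-Used (LRU).

Azimdoost, Westphal and Sadjadpour [1] asked how much such caching gains as the network grows. On a grid in which each cache holds a content with probability $\rho$, they obtained latency $\min\{\sqrt n,1/\rho\}$ and throughput $\max\{1/n,\rho^2\}$ for path-wise search. Their derivation assumes that different caches are independent. On-path caching, however, writes each content into a whole line of neighboring caches, so a request may be shown the same contents many times.

This paper studies the caches as they actually evolve and addresses three questions.

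1. What are the latency and throughput of on-path caching when independence is not assumed?
2. Does the choice among shortest paths affect these orders?
3. With the same cache size, is storing on the whole path as good as storing only at the requester?

The answers are given in four theorems. Theorems 1 and 2 bound the latency and throughput under random forwarding. Theorem 3 treats one forwarding tree shared by all contents, and Theorem 4 gives each content its own tree. For equally popular contents the three designs have the same $\rho=K/m$, yet their latencies can differ by polynomial factors.

The main step shows that $L$ hops of a random route expose about $K\sqrt L$ distinct contents rather than $KL$. The difficulty is that the point where a request stops depends on all the earlier requests. We prove a counting bound that holds for every stopping rule, so the stationary distribution of the caches is never needed.

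Section II reviews earlier work and Section III defines the model. Section IV states and proves the theorems, using lemmas proved in the Appendix. Section V works out two examples, and Section VI concludes.

## II. Related Work

Networks of LRU caches are usually analyzed by approximation. The characteristic-time method [3] replaces a cache by a timer. The a-NET algorithm [4] treats miss streams as independent references, as does the analysis of random replacement on lines and trees in [5]. A refined approximation appears in [6]. Exact methods exist for networks of timer-based caches [7]. The calculus of [8] gives worst-case flow bounds for LRU networks and points out the importance of routing diversity.

Scaling laws are known when the placement is static or independent. Gitzenis, Paschos and Tassiulas [9] optimize a static placement on the grid. Jin et al. [10] find the delay of path-wise search under independent static placements. The closest work is [1], whose grid and performance indices we use. It keeps the catalog and the cache sizes fixed, but states its formulas for arbitrary presence probabilities. We compare our results with those formulas evaluated at the true presence probability.

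Simulations have shown that caching everywhere can be worse than selective caching [11] and little better than edge caching [12]. Ioannidis and Yeh [13] proved that it can be arbitrarily suboptimal, using a small star with unequal link costs. We know of no earlier matching bounds for a large grid of interacting LRU caches.

Three ingredients are borrowed. The exponent $1/3$ in our upper bound is that of drainage basins in Scheidegger's river model [14], [15]. Theorem 3 uses the heavy-path decomposition [16]. Giving each object its own random tree, as in Theorem 4, is an idea from [17], [18].

## III. Preliminaries

We write $f\preceq g$ if $f\le Cg$ for an absolute constant $C$, and $f\equiv g$ if $f\preceq g\preceq f$. The letter $c$ denotes a small positive constant, and logarithms are to base 2.

### A. Network Model

The server is at the origin of $\mathbb Z^2$ and holds $m$ contents of equal size. The $n=2R(R+1)$ nodes $(x,y)$ with $1\le |x|+|y|\le R$, where $R\ge2$, each have a cache for $K$ contents. The caches are initially empty.

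Each node issues requests as an independent Poisson process of rate 1. Each request is independently for content $k$ with probability $\alpha_k$, where $\alpha_1\ge\dots\ge\alpha_m>0$. Put
$$P_j=\sum_{k\ge j}\alpha_k,\qquad M_j=P_j/\alpha_j ,$$
with $P_{m+1}=0$. Thus $M_j$ is the effective number of contents of rank at least $j$.

### B. Content Discovery Algorithm

A request checks the cache of its own node and then follows a shortest path to the server. It stops at the first copy. Its *route* is the sequence of caches it would visit if it never found one. A node on an axis has one possible next hop and an off-axis node has two. We consider three ways of choosing.

- **Scenario i.** Each choice is made by an independent fair coin.
- **Scenario ii.** Each node has one fixed next hop, so all contents share one tree.
- **Scenario iii.** Each content has its own tree, defined before Theorem 4.

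### C. Cache Updates

Every node at which a request misses stores the content, and downloads are instantaneous. Replacement is LRU or First-In-First-Out (FIFO). We use two properties of these rules.

**(P1)** If at most $K$ distinct contents are requested at a node during a time interval, the node misses each of them at most once in that interval.

**(P2)** While a content is in a cache, fewer than $K$ misses have occurred there since the last request for it reached that node.

Property (P1) holds because a newly stored content is not evicted until $K$ other distinct contents have been requested. Property (P2) holds because each miss moves every stored content one place toward eviction.

### D. Performance Indices

All averages are long-run averages of expectations. They exist because the caches form a finite Markov chain.

*1) Average latency.* The number $h$ of hops in a download equals the number of misses of the request. The latency is $D=1+E[h]$.

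*2) Throughput capacity.* Let the load $\psi_e$ be the average number of downloads crossing link $e$ per unit time. If each user downloads at rate $\gamma$, the link carries $\gamma\psi_e$. A fixed transmission schedule gives every grid link capacity $\Theta(1)$. Following the supportability criterion of [1], we therefore put $\gamma_{\max}=1/\max_e\psi_e$.

## IV. Theorem Statements and Proofs

Define
$$H^-=1+\max_{j\le m}P_j\min\Big\{R,\Big(\frac{M_j}{K}\Big)^2\Big\},$$
$$H^+=1+\min_{j\le m+1}\Big[\frac1{K^2}\Big(\sum_{k<j}\alpha_k^{1/3}\Big)^3+RP_j\Big].$$
Throughout, $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** *In Scenario i, if $K\ge C_0\log^3n$, then for every popularity distribution*
$$H^-\preceq D\preceq H^+\preceq H^-\log^3 n .$$
*For smaller $K\ge1$, the lower bound on $D$ holds with $K$ replaced by $\lceil C_0\log^3 n\rceil$ in $H^-$.*

The proof uses three lemmas. The first serves for the upper bound.

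Fix a time window of length $\tau$. For each content $k$ and off-axis node $v$, draw an *arrow* to the next hop that $v$ will use at its first miss for $k$ in the window. In Scenario i the arrows can be tossed in advance, independently of each other and of the requests. The *basin* of $v$ for $k$ consists of $v$ and all nodes whose $k$-arrows lead through $v$. Let $Z_k(v)$ be the indicator that some node of this basin issues a request for $k$ in the window.

**Lemma 1.** *In Scenario i or iii, let $K\ge C_0\log^3n$ and $0<\tau\le K$. Suppose that $\sum_kE[Z_k(v)]\le K/6$ for every off-axis node $v$. Then $E[h]\preceq K/\tau$. Every link load, and the total rate of requests that reach the axes, is $\preceq RK/\tau$.*

For the lower bound, fix $j$ and write $P=P_j$ and $M=M_j$. The contents $k\ge j$ are *tail contents*, and requests for them are *tail requests*. A request *passes over* a content if it misses at a node holding that content. Two tail requests $r<r'$, ordered by time, *touch* at a node if both miss there and fewer than $K$ tail requests between them miss there.

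**Lemma 2.** *(a) Take a block of consecutive tail requests and a set $U$ of nodes. For each request choose a part of its route inside $U$, and let $Y_r$ be the number of distinct tail contents that $r$ passes over on that part. Then*
$$\sum_rY_r\le \Pi+KN_U+nK^2 .$$
*Here $\Pi$ counts the pairs $r<r'$ of the block that touch on the part chosen for $r'$, and $N_U$ counts the requests of the block that reach $U$.*

*(b) In Scenario i or ii, condition on the route of a tail request and on the caches just before it. Suppose that an initial segment of the route holds $V$ distinct tail contents. Then the request misses on the whole segment with probability at least $1-V/M$. The number $Y$ of tail contents it passes over on the segment satisfies*
$$\min\{V,M/2\}\le 2E[Y]+K .$$

The third lemma concerns at most $N$ particles with distinct ordered labels. Particle $q$ is born at a given site at level $\beta_q\ge0$, where *sites* are the pairs (level, position) in $\mathbb Z^2$ whose sum has a fixed parity. From each level to the next it takes an independent fair $\pm1$ step.

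Let $(\mathcal F_z)$ be a filtration such that the positions up to level $z$ are $\mathcal F_z$-measurable and all later steps are independent of $\mathcal F_z$. Particle $q$ dies at an arbitrary stopping time $\zeta_q\in[\beta_q,R]$, and it is *alive* at the levels $\beta_q\le z<\zeta_q$. Two particles *touch* at a site if both are alive there and fewer than $K$ particles with labels between theirs are alive there.

**Lemma 3.** *Let $N\ge2$, $1\le L\le R$ and $S\ge1$. Suppose that $K\ge C_1\log^3(NR)$ for a large absolute constant $C_1$. The expected number of pairs $r<r'$ that touch at some level $z<\beta_{r'}+L$ is*
$$\preceq K\sqrt L\,\log^4\!\Big(2+\frac SL\Big)\Big(N+\frac1S\,E\sum_q(\zeta_q-\beta_q)\Big).$$

**Proof of Theorem 1.**

*Upper bound.* Extend the arrows to the infinite quadrant containing $v$. The nodes of the basin that lie $t$ hops upstream of $v$ form an interval of a diagonal. Let $W_t$ be their number, so that $W_0=1$.

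An interval of $w\ge1$ nodes has $w+1$ upstream neighbors. The $w-1$ inner ones drain into it, and each of the two outer ones does so with probability $1/2$. Hence $W_t$ is a lazy symmetric random walk absorbed at 0. It satisfies $E[W_t]=1$ and $\Pr(W_t>0)\preceq t^{-1/2}$.

Put $\lambda=\alpha_k\tau$. For every $t\ge1$ we get $E[Z_k(v)]\le\Pr(W_t>0)+\lambda t$. We also have $E[Z_k(v)]\le\lambda R$, because the grid has only $R$ diagonals in each quadrant. Taking $t=\lceil\lambda^{-2/3}\rceil$ when $\lambda\le1$, and using $Z_k(v)\le1$ otherwise, gives
$$E[Z_k(v)]\preceq\min\{(\alpha_k\tau)^{1/3},\ \alpha_k\tau R\}.$$
Let $j$ attain the minimum in $H^+$ and take $\tau=cK/H^+$. Then
$$\sum_kE[Z_k(v)]\preceq\tau^{1/3}\sum_{k<j}\alpha_k^{1/3}+\tau RP_j\le(c^{1/3}+c)K .$$
For small $c$, Lemma 1 applies and gives $D\preceq H^+$.

*Lower bound.* Fix $j$, and let $h_T$ be the average hop count of a tail request, so that $E[h]\ge Ph_T$. For a tail request, let $V_L$ be the number of distinct tail contents in the off-axis caches among the first $L$ nodes of its route. These caches form an initial segment of the route.

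Split the tail requests into blocks of $N=nK^2$. Condition on the times, origins and contents of all requests. In each quadrant, regard the requests of a block that are issued off the axes as particles, with level $R-|x|-|y|$ and position $|x|-|y|$. A particle dies when it finds a copy or reaches an axis.

Let $\mathcal F_z$ be generated by the coins of all requests, tail or not, for steps out of levels below $z$. These coins determine the sequence of requests reaching each node of level $z$, and hence every miss there. The deaths are therefore stopping times.

Apply Lemma 3 in each quadrant, then Lemma 2, and average over the blocks. For all integers $1\le L\le R$ and all $S\ge1$ we obtain
$$E\min\{V_L,M/2\}\preceq K\sqrt L\,\Big(1+\frac{h_T}{S}\Big)\log^4\!\Big(2+\frac SL\Big).\tag{1}$$

Let $G=\min\{R,(M/K)^2\}$ and $L=S=\lfloor cG\rfloor$. If $L=0$ then $PG\preceq1\le D$. If $h_T\ge L\ge1$ then $D\succeq PG$ directly.

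In the remaining case $h_T<L$. By Lemma 2(b) and (1), a tail request is served off the axes within its first $L$ nodes with probability at most
$$\frac2M E\min\{V_L,M/2\}\preceq\sqrt c .$$
The fraction of origins at distance less than $L$ from an axis is at most $4L/R\le4c$. For small $c$, at least half of the tail requests therefore make $L$ hops or more, and again $D\succeq PG$. Maximizing over $j$ gives $D\succeq H^-$.

Lemma 2 remains true when $K$ is replaced by a larger integer, both in its statement and in the definition of touching. This proves the claim for small $K$.

*Comparison of the bounds.* Let $j$ be the first index with $RP_j\le H^-$. For $k<j$, the definition of $H^-$ forces $P_k^3\le\alpha_k^2K^2H^-$. Hence
$$\alpha_k^{1/3}\le(K^2H^-)^{1/3}\,\alpha_k/P_k .$$
If $j>1$, then $\sum_{k<j}\alpha_k/P_k\le1+\ln(1/P_{j-1})\le1+\ln R$. Using this $j$ in $H^+$ gives $H^+\preceq H^-\log^3n$. ∎

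We next determine the throughput when the two latency bounds are of the same order.

**Theorem 2.** *In Scenario i with $K\ge C_0\log^3n$,*
$$\gamma_{\max}\succeq\frac1{\sqrt n\,H^+}.$$
*For every $A\ge1$ there is a constant $C_A$ such that, if $H^+\le AH^-$ and $H^-\ge C_A$, then*
$$\gamma_{\max}\le\frac{C_A}{\sqrt n\,H^+}.$$

The proof needs a one-dimensional counterpart of Lemma 3.

**Lemma 4.** *Suppose that each of $N$ tail requests misses on an interval of a fixed path, and that no other tail request between them misses on this path. Then at most $3KN$ pairs of them touch on the path.*

**Proof of Theorem 2.** The first claim is Lemma 1 with $\tau=cK/H^+$.

For the second, let $j$ attain the maximum in $H^-$ and put $G=\min\{R,(M/K)^2\}$. We may assume $H^-\ge2$. Then $G\ge PG\ge H^-/2$, so $G$ is large when $C_A$ is. Also $H^+\le2APG$, and Theorem 1 gives $h_T\preceq AG$.

Use (1) with $S=G$ and $L=\lfloor\varepsilon G\rfloor$. Choose $\varepsilon\le1/16$ small in terms of $A$, and then $C_A$ large. Markov's inequality gives
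$$\Pr(V_L>M/4)\le1/128,\qquad L\ge2.\tag{2}$$
Call a tail request *fresh* if all the off-axis caches on its route together hold at most $M/4$ distinct tail contents. We show that fresh requests are frequent and that many of them reach the server.

Work in the quadrant $x,y\ge1$. Translate a set of nodes along the diagonals $x+y=\text{const}$, keeping it inside the quadrant. Everything upstream of the set is translated with it, and the caches start empty. So the joint law of its caches at any given time is unchanged.

It follows that $\Pr(V_L>M/4)$ has a common value $p_d$ for all origins with $x+y=d$ and $x,y\ge L$. It is at most $p_d$ for the other origins on that diagonal, whose off-axis segments can only be shorter. For $d\ge R/2$ there are at least $R/4$ origins of the first kind. Since $n\le4R^2$, (2) gives $\sum_{d\ge R/2}p_d\le R/8$.

A route starting with $y\le L/2$ reaches an axis within $L$ steps with probability at least $1/2$. The rate of fresh requests is therefore at least
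$$P\lfloor L/2\rfloor\sum_{R/2\le d\le R}\Big(\frac12-p_d\Big)\succeq PLR.\tag{3}$$

For a fresh request, take the longest initial segment of its route that holds at most $3M/4$ tail contents. By Lemma 2(b), the request misses on all of it with probability at least $1/4$. In that event it either reaches the server or passes over at least $M/2-K\ge M/4$ tail contents on an axis.

Apply Lemma 4 to each half-axis. Then apply Lemma 2(a), with $U$ the axes and the block consisting of all tail requests up to a time that tends to infinity. By Lemma 1, tail requests pass over tail contents on the axes at total rate $\preceq KRH^+\preceq AKRPG$. So the second alternative occurs at rate $\preceq A(K/M)RPG$.

Since $K/M\le G^{-1/2}$, this is negligible compared with (3) when $C_A$ is large. Requests thus reach the server at rate $\succeq\varepsilon PGR\succeq(\varepsilon/A)RH^+$. One of the four server links carries at least a quarter of them. ∎

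The next theorem does not need the grid or large caches.

**Theorem 3.** *Let $n\ge2$ LRU or FIFO caches of any size $K\ge1$ forward along any fixed tree rooted at the server, with on-path caching. For every $j$, the fraction of requests for contents $k\ge j$ that are served by caches is*
$$\preceq\frac{K\log n}{M_j}.$$

**Proof.** Join each node to a child with the largest subtree. This partitions the tree into paths. A route meets $O(\log n)$ of them, because the subtree size at least doubles whenever the route changes paths.

By Lemma 4, there are $O(K\log n)$ touching pairs per tail request. By Lemma 2(a), a tail request passes over $O(K\log n)$ tail contents on average. Let $V$ be the number of distinct tail contents on its whole route. Lemma 2(b) bounds the hit probability by
$$\frac2M E\min\{V,M/2\}\preceq \frac{K\log n}{M}.\qquad ∎$$

We now define Scenario iii. Let $I=\lceil\log R\rceil$, and let $\nu(t)$ be the largest $i\le I$ such that $2^i$ divides $t$. Each content $k$ receives independent uniform offsets $a_k,b_k\in\{0,\dots,2^I-1\}$, which are chosen once. An off-axis node $(x,y)$ forwards a request for $k$ so as to decrease $|x|$ if
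$$\nu(|y|-b_k)\ge\nu(|x|-a_k),$$
and so as to decrease $|y|$ otherwise. The rule uses no knowledge of popularities or of cache contents.

**Theorem 4.** *In Scenario iii with $K\ge C_0\log^3n$, the latency averaged over the offsets satisfies*
$$D\preceq1+\min_{j\le m+1}\Big[\frac1K\Big(\sum_{k<j}\sqrt{\alpha_k}\Big)^2+RP_j\Big].$$

**Proof.** For content $k$, let the *rank* of a node be the larger of its two values of $\nu$. A hop keeps the coordinate with the larger value, so the rank never decreases along a route.

Suppose that $v$ has rank $i<I$. A route to $v$ meets no row or column whose value of $\nu$ exceeds $i$, so the basin of $v$ has at most $4^{i+1}$ nodes. The same bound is trivial for $i=I$. The rank of $v$ equals $i$ with probability at most $2^{1-i}$. Hence
$$E[Z_k(v)]\le\sum_{i=0}^I2^{1-i}\min\{1,4^{i+1}\alpha_k\tau\}\preceq\min\{\sqrt{\alpha_k\tau},\ \alpha_k\tau R\}.$$
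Let $H$ be the right side of the claimed bound. For $\tau=cK/H$ we get $\sum_kE[Z_k(v)]\preceq(\sqrt c+c)K$, and Lemma 1 completes the proof. ∎

## V. Discussion

In both examples $K\ge C_0\log^3n$ and $n$ is large.

### A. Example 1

*1) Network model.* Let $\alpha_k=1/m$, with $m/K$ above a large constant. By symmetry, each content is present in each cache with long-run probability $\rho=K/m$.

We compare on-path caching with edge caching, in which a node answers all requests but updates its cache only on its own requests. Edge caches are exactly independent, so the formulas of [1] apply to them.

*2) Results.* Taking $j=1$ in $H^-$, and $j=1$ or $j=m+1$ in $H^+$, gives
$$H^+\le1+\min\{R,\rho^{-2}\}\le H^- .$$
Theorems 1 and 2 are therefore tight. In Scenario ii, if $m$ is a large enough multiple of $K\log n$, Theorem 3 shows that at least half of all requests reach the server. We obtain the following orders.

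| Design | Latency | Throughput |
|---|---|---|
| Edge caching, or independent caches [1] | $\Theta(\min\{\sqrt n,\rho^{-1}\})$ | $\Theta(\max\{1/n,\rho^2\})$ |
| On-path, fair coin | $\Theta(\min\{\sqrt n,\rho^{-2}\})$ | $\Theta(\max\{1/n,\rho^2/\sqrt n\})$ |
| On-path, one tree, $\rho\le c/\log n$ | $\Theta(\sqrt n)$ | $\Theta(1/n)$ |
| On-path, one tree per content | $O(\min\{\sqrt n,\rho^{-1}\})$ | not determined |

Under random forwarding, storing on the whole path squares the latency of edge caching, until the latency reaches the network diameter.

The loss in throughput appears even for a small fixed $\rho$, where the latency is bounded. Edge caching then has constant throughput, while on-path caching has throughput $\Theta(n^{-1/2})$. The cause is that a request moving along an axis meets few new contents, so the axes deliver a constant fraction of their traffic to the server.

### B. Example 2

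*1) Network model.* Let $\alpha_k\propto k^{-\theta}$ for a fixed $\theta\ge0$. Constants in this example may depend on $\theta$. Put $J=\min\{m,\lceil K\sqrt R\rceil\}$ and $j=\lceil J/2\rceil$.

*2) Results.* In Scenario i,
$$D\equiv1+P_j\,(J/K)^2.\tag{4}$$

For the lower bound, note that $P_j\ge J\alpha_J/2$ and $\alpha_J\ge2^{-\theta}\alpha_j$. So $M_j\succeq J$, and $H^-$ is at least of the order in (4).

For the upper bound when $\theta<3$, use the index $J+1$ in $H^+$. We have
$$\Big(\sum_{k\le J}\alpha_k^{1/3}\Big)^3\preceq J^3\alpha_J\preceq J^2P_j,\qquad RP_{J+1}\le(J/K)^2P_j .$$
When $\theta\ge3$, the index $\min\{m,R\}+1$ gives $H^+\preceq1+K^{-2}\log^3n\preceq1$.

For $2\le m\le K\sqrt R$, formula (4) reads
$$D\equiv1+\frac1{K^2}\times\begin{cases}m^2,&\theta<1,\\ m^2/\log m,&\theta=1,\\ m^{3-\theta},&\theta>1.\end{cases}$$
For every $m$, Theorem 2 gives $\gamma_{\max}\equiv1/(\sqrt n\,D)$ whenever (4) exceeds a large constant.

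Suppose that $K$ is polylogarithmic in $n$ and that $m$ grows as a power of $n$. Then the latency under random forwarding is bounded exactly when $\theta\ge3$. By Theorem 4, the same caches with one tree per content have bounded expected latency for all $\theta\ge2$. The bound of Theorem 4 has the same square-root form as the optimized static placement of [10], which requires knowing the popularities.

## VI. Conclusion and Future Work

The correlations created by on-path caching change the scaling exponents of an ICN. We proved this for LRU and FIFO caches of at least polylogarithmic size on the grid. The presence probability $\rho$ alone does not determine performance, and the rule for breaking ties between shortest paths can change the latency by a polynomial factor.

Several cases remain open. For general popularities our latency bounds differ by up to $\log^3n$, and for constant cache size Theorem 1 gives only a lower bound. We have not treated expanding ring search or random node locations. Theorems 1 and 2 concern the fair coin, and do not cover other randomized rules such as the load-equalizing rule in the second example of [1].

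## Appendix

We use the Chernoff bounds [19] for a sum $X$ of independent indicators:
$$\Pr(X\ge t)\le2^{-t}\ \text{ for }t\ge6E[X],\qquad \Pr(X\le E[X]/2)\le e^{-E[X]/8}.$$

**Proof of Lemma 1.** For fixed $v$, the indicators $Z_k(v)$ are independent. So, except with probability $n2^{-K}$, every off-axis node has $\sum_kZ_k(v)\le K$.

On this event, each off-axis node $v$ receives only contents with $Z_k(v)=1$ during the window, and misses each at most once. This follows by induction from the boundary inward. If it holds upstream of $v$, then every request reaching $v$ has followed arrows, and (P1) applies at $v$. The argument is valid for any state of the caches at the start of the window.

The number of requests in the window is Poisson with mean $n\tau\le nK$. By Cauchy–Schwarz, the exceptional event adds at most $(nK+1)(n2^{-K})^{1/2}\le1$ to the expected number of misses at a node. Applying this to consecutive windows, each off-axis node misses at rate at most $K/\tau$.

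There are $4R$ nodes on the axes and at most $8R$ off-axis nodes next to them. Requests therefore reach the axes at rate at most $12RK/\tau$, and each makes at most $R$ further hops. The bounds on link loads and on $E[h]$ follow. ∎

**Proof of Lemma 2.** (a) For each request $r'$ and each content $f$ counted in $Y_{r'}$, choose a node $v$ of the chosen part where $r'$ passes over $f$. Let $r$ be the last earlier request for $f$ that reached $v$. By (P2), fewer than $K$ misses occurred at $v$ between $r$ and $r'$. There are three cases.

- The request $r$ is in the block and missed at $v$. Then $r$ and $r'$ touch at $v$, and the pair determines $f$. This contributes at most $\Pi$.
- The request $r$ is in the block and was served at $v$. Then $r'$ is one of the next $K$ requests to miss at $v$. This contributes at most $KN_U$.
- The request $r$ precedes the block. Then $r'$ is among the first $K$ requests of the block to miss at $v$, and it passes over at most $K$ contents there. This contributes at most $nK^2$.

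(b) The content of a tail request is independent of its route and of the caches, and it takes each value with probability at most $1/M$. This gives the first claim.

For the second, take the longest initial part of the segment that holds at most $M/2$ tail contents. Each cache adds at most $K$ contents, so this part holds at least $\min\{V,M/2\}-K$ of them. The request passes over all of these with probability at least $1/2$. ∎

**Proof of Lemma 3.** Let every particle continue walking after its death. A particle *visits* a site if this extended walk does. "Between" always refers to the order of the labels.

*Step 1: assigning a scale to each pair.* Let $I=\lfloor\log L\rfloor$. For $-1\le i\le I$ put
$$\delta_i=\frac K{(I-i+2)^2},\qquad K_{-1}=K,\qquad K_{i+1}=K_i+\delta_i .$$
All $K_i$ are at most $2K$.

For each pair $r<r'$ to be counted, choose a site $u$, at a level $z<\beta_{r'}+L$, where the pair touches. Put $z_{-1}=z$, and $z_i=2^i(\lfloor z/2^i\rfloor-1)$ for $i\ge0$. Then $z_0=z-1$, and for $i\ge0$,
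$$2^i\le z-z_i<2^{i+1},\qquad 0<z_i-z_{i+1}\le2^{i+1}.$$

Let $n_i$ be the number of particles between $r$ and $r'$ that are alive at level $z_i$ and visit $u$. Call $i$ *admissible* if $r$ and $r'$ are both alive at level $z_i$ and $n_i<K_i$. The index $-1$ is admissible, and no index above $I$ is. The *scale* of the pair is its largest admissible index $i$. Since $i+1$ is not admissible, one of the following holds.

- **(A)** One of $r,r'$ is born at a level in $(z_{i+1},z_i]$.
- **(B)** At least $\delta_i$ particles between $r$ and $r'$ die at levels in $(z_{i+1},z_i]$ and visit $u$.

Consider scale $-1$. A particle touches at most $2K$ others at its birth site. At the site of its death, it lies between the members of at most $K^2$ touching pairs. So the number of pairs of scale $-1$ is at most
$$2KN+NK^2/\delta_{-1}\preceq NK\sqrt L .$$

*Step 2: boxes and cells.* Fix $i\ge0$, put $\ell=2^i$, and fix a multiple $s$ of $\ell$ in $[0,R]$. We will count the pairs of scale $i$ with $z_i=s$.

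Call a particle *blue* if it is alive at level $s$. Call it *new* if it is blue and was born in $(s-2\ell,s]$, and *red* if it died in $(s-2\ell,s]$. These sets are $\mathcal F_s$-measurable. A particle is new for at most two values of $s$, and red for at most two. Probabilities in Steps 2 and 3 are conditional on $\mathcal F_s$.

Cut the strip of levels $[s+\ell,s+2\ell)$ into *boxes* of width $\sqrt\ell$. The *offset* of a particle from a box $B$ is the least integer $y\ge1$ such that its position at level $s$ is within $y\sqrt\ell$ of the interval of positions of $B$. A particle has each given offset from $O(1)$ boxes. For offset $y$, the standard Gaussian bounds for simple random walk give
$$\Pr(\text{visit }B)\le2e^{-(y-1)^2/4},\qquad\Pr(\text{visit }u)\preceq\ell^{-1/2}e^{-c(y-1)^2}\quad(u\in B).\tag{5}$$

We claim that for each $y$ there are a number $w\ge1$ and a partition of $B$ into $O(y^2\sqrt\ell/w)$ *cells* with the following property. For each particle of offset at most $y$, each cell $\Gamma$ and each site $u\in\Gamma$,
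$$\Pr(\text{visit }\Gamma)\preceq w\Pr(\text{visit }u).\tag{6}$$

If $\sqrt\ell\le10y$, take $w=1$ and let the cells be single sites. Otherwise take $w=\sqrt\ell/y$, and cut $B$ into $y^3$ rectangles of height $w^2$ and width $w$. By Chebyshev's inequality, a walk that visits $\Gamma$ is, with probability at least $3/4$, within $2w$ of the rectangle at its last level. There are $O(w)$ such sites. It remains to show that each is visited with probability comparable to that of $u$.

Let $g_t(d)$ be the probability of displacement $d$ in $t$ steps. In the relevant range, $t\ge\ell$ and $|d|\le5y\sqrt\ell\le t/2$. Hence
$$\frac{g_t(d+2)}{g_t(d)}=\frac{t-d}{t+d+2}=e^{O(1/w)},\qquad\frac{g_{t+2}(d)}{g_t(d)}=\frac{(t+1)(t+2)}{(t+2)^2-d^2}=e^{O(1/w^2)},$$
$$\frac{g_{t+1}(d+1)}{g_t(d)}=\frac{t+1}{t+d+2}\equiv1 .$$
Each of the sites in question is joined to $u$ by $O(w)$ moves of the first kind, $O(w^2)$ of the second, and at most one of the third. This proves (6).

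*Step 3: a likely event.* Let $\mathcal G$ be the event that the following two statements hold for all $i,s,B,y$, all cells $\Gamma$, all $u\in\Gamma$, and all intervals $Q$ of labels.

- **(G1)** Consider the blue particles in $Q$ of offset at most $y$. If at most $2K$ of them visit $u$, then at most $CwK$ of them visit $\Gamma$.
- **(G2)** If at least $\delta_i$ red particles in $Q$ visit $u$, then the expected number of red particles in $Q$ that visit $u$ is at least $\delta_i/6$.

In (G1), suppose first that the expected number of visitors of $u$ is at least $4K$. Then the hypothesis has probability at most $e^{-K/2}$. Otherwise, by (6), the expected number of visitors of $\Gamma$ is $O(wK)$, and for a suitable absolute $C$ the conclusion fails with probability at most $2^{-K}$. Each instance of (G2) fails with probability at most $2^{-\delta_i}$.

Only boxes that some particle can reach matter, and a particle of offset above $2\sqrt\ell+1$ cannot reach the box. So there are $(NR)^{O(1)}$ instances to consider. Since $\delta_i\ge K/(\log R+3)^2$, the assumption on $K$ gives $\Pr(\mathcal G^c)\le1/N$. The event $\mathcal G^c$ thus contributes at most $N$ to the expected number of pairs.

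For any particle $q$, let $\mathcal N(q,B,y)$ be the set of blue particles $r\ne q$ of offset at most $y$ with the following property: $r$ visits a site of $B$ that is visited by fewer than $2K$ blue particles between $q$ and $r$. On $\mathcal G$,
$$|\mathcal N(q,B,y)|\preceq y^2K\sqrt\ell .\tag{7}$$

To see this, fix a cell $\Gamma$ and one side of $q$ in the label order. Among the particles on that side that qualify through a site of $\Gamma$, let $r$ be the farthest from $q$. Apply (G1) at its qualifying site, with $Q$ running from $q$ (excluded) to $r$ (included). All the qualifying particles lie in $Q$ and visit $\Gamma$, so there are at most $CwK$ of them. Summing over the cells and the two sides gives (7).

*Step 4: counting.* Work on $\mathcal G$ and put $\Lambda=\lceil\log(2+S/\ell)\rceil$. Take a pair of scale $i$ with $z_i=s$, and let $B$ contain its site $u$. Both members are blue, and fewer than $2K$ blue particles between them visit $u$. There are three cases.

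*Case 1: the larger of the two offsets is $y>\Lambda$.* Charge the pair to a member $q$ of offset $y$. This particle visits $B$, and the other member lies in $\mathcal N(q,B,y)$. By (5) and (7), the expected charge to a blue particle is
$$\preceq K\sqrt\ell\sum_{y>\Lambda}y^2e^{-(y-1)^2/4}\preceq K\sqrt\ell\,2^{-\Lambda}.$$
Particle $q$ is blue for at most $1+(\zeta_q-\beta_q)/\ell$ values of $s$, and $2^{-\Lambda}\le\ell/S$. Summed over $s$, this case contributes in expectation
$$\preceq K\sqrt\ell\,\Big(N+\frac1SE\sum_q(\zeta_q-\beta_q)\Big).$$

*Case 2: both offsets are at most $\Lambda$, and (A) holds.* Charge the pair to a new member $q$. There are $O(\Lambda)$ possible boxes, and the other member lies in $\mathcal N(q,B,\Lambda)$. Summed over $s$, this case contributes $\preceq N\Lambda^3K\sqrt\ell$.

*Case 3: both offsets are at most $\Lambda$, and (B) holds.* Give each red particle $q$ the weight
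$$\omega(q,B)=\max_{u'\in B}\Pr(q\text{ visits }u'\mid\mathcal F_s).$$
By (5), $\sum_B\omega(q,B)\preceq\ell^{-1/2}$. By (G2), the red particles between $r$ and $r'$ have total weight at least $\delta_i/6$. For each such particle $q$, both $r$ and $r'$ lie in $\mathcal N(q,B,\Lambda)$. The number of pairs is therefore at most
$$\frac6{\delta_i}\sum_{q\text{ red}}\sum_B\omega(q,B)\,|\mathcal N(q,B,\Lambda)|^2 .$$
By (7), the sum of this over $s$ is
$$\preceq N\Lambda^4K^2\sqrt\ell/\delta_i=N\Lambda^4(I-i+2)^2K\sqrt\ell .$$

Finally, $\Lambda\le I-i+2+\log(2+S/L)$, and
$$\sum_{i=0}^I2^{i/2}(I-i+2)^6\preceq\sqrt L .$$
Summing the three cases over $i$, and adding the contributions of scale $-1$ and of $\mathcal G^c$, proves the lemma. ∎

**Proof of Lemma 4.** Move along the path, keeping a time-ordered list of the requests that miss at the current node. Update the list by one deletion or insertion at a time. Each request is inserted once and deleted at most once.

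Call two entries *close* if fewer than $K$ entries separate them. An insertion creates at most $2K$ close pairs, and a deletion creates at most $K$. Every touching pair is close at some stage, so there are at most $3KN$ such pairs. ∎
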